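# Learning Small NFA with Polynomially Many Queries Can Require NFA Hypotheses Almost as Large as the Minimal DFA

Claude

*Autonomous unpublished manuscript*

## Abstract

The algorithm NL\* learns the canonical residual finite-state automaton (RFSA) of a regular language. Its number of membership and equivalence queries is polynomial in the counterexample length and in the size $n$ of the minimal DFA. Its result can be exponentially smaller than that DFA, but its intermediate hypotheses are only guaranteed to have at most $n$ states. We show that, in the worst case, no learner whose hypotheses are non-deterministic automata (NFA) does much better.

For every $0<\varepsilon<1$ and every such learner, there are binary languages whose canonical RFSA has $(\log n)^{O(1)}$ states and on which the learner needs more than $n^{\log n}$ queries or a hypothesis with more than $n^{1-\varepsilon}$ states. For canonical RFSA with at most $n^{\varepsilon}$ states, the query bound becomes $2^{n^{\varepsilon/6}}$. No complexity assumption is used. Counterexamples are shortest ones, with ties broken adversarially.

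Assuming local pseudorandom generators with polynomial stretch, we also treat polynomial-time learners with arbitrary efficiently evaluable hypotheses. In the worst case, they need $\Omega(n/\log n)$ equivalence queries and a hypothesis of $\Omega(n)$ bits, even if the canonical RFSA has at most $n^\varepsilon$ states.

## 1 Introduction

In automatic verification, automata learning supplies models of black-box components, assumptions for compositional proofs, and invariants. The usual setting is that of Angluin's algorithm L\* [Angluin, 1987]. A *learner* asks a *teacher* whether given words belong to an unknown regular language, and it submits hypotheses to an *oracle*, which confirms them or returns counterexamples. The oracle is typically a model checker. It has to process every hypothesis, so the size of the intermediate hypotheses matters as well as the size of the last one.

L\* infers the minimal *deterministic finite-state automaton* (DFA), which can be exponentially larger than a *non-deterministic* one (NFA). Denis et al. [2002] found a class of NFA, the *residual finite-state automata* (RFSA), in which every regular language has a canonical representative, and they gave an offline learning algorithm for it [Denis et al., 2004]. Bollig et al. [2009] designed the online algorithm NL\*, with the aim of letting verification work with succinct NFA instead of DFA. NL\* returns the canonical RFSA. Its query complexity is polynomial in the number $n$ of states of the minimal DFA and in the length of the counterexamples.

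One guarantee of L\* is lost on the way. The hypotheses of L\* never exceed its result in size. Those of NL\* can shrink during a run, as Bollig et al. point out, and their analysis bounds them only by $n$. This leaves a basic question. If we accept a number of queries that is polynomial in $n$, can we at least keep all hypotheses about as small as the canonical RFSA?

In this paper, we show that we cannot. Every learner with NFA hypotheses and polynomially many queries must, on some targets whose canonical RFSA has $(\log n)^{O(1)}$ states, submit an NFA with more than $n^{1-\varepsilon}$ states (Theorem 1). If the canonical RFSA may have $n^\varepsilon$ states, even $2^{n^{\varepsilon/6}}$ queries do not avoid this. The learner may be randomized and computationally unbounded. The oracle returns shortest counterexamples, but it chooses among them. Since NL\* never exceeds $n$ states, the exponent of the hypothesis size is optimal.

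A second result covers other representations of hypotheses and the oracle that returns the length-lexicographically least counterexample. It concerns polynomial-time learners and assumes local pseudorandom generators with polynomial stretch. On some targets whose canonical RFSA has at most $n^\varepsilon$ states, such learners need a hypothesis of $\Omega(n)$ bits and $\Omega(n/\log n)$ equivalence queries (Theorem 2). This is the order needed for arbitrary DFA [Balcázar et al., 1994]. Both theorems are worst-case statements. They do not conflict with the savings that Bollig et al. measured on random regular expressions.

Earlier negative results leave our question open. Angluin [1990] showed that equivalence queries alone do not suffice to learn DFA or NFA efficiently, but her targets have small DFA and become easy with membership queries. Angluin and Kharitonov [1995] showed, under cryptographic assumptions, that NFA are hard to learn with membership queries in time polynomial in the size of the *NFA*. This is compatible with a learner that is polynomial in $n$ and uses only small hypotheses. The lower bounds for learning DFA with both kinds of queries [Balcázar et al., 1994; Kruger et al., 2023] do not address succinct targets.

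Our proof uses two known ideas. The oracle answers according to one fixed language, as in the theory of certificates [Hegedűs, 1995; Hellerstein et al., 1996]. The targets test a sequence of pairs of words for equality with one secret test per pair, and we splice accepting runs on equal pairs, as in [Angluin, 1990]. The new ingredient is a constraint that links consecutive pairs. It makes membership queries useless and adds little to the size of the DFA. We prove that it does not help an NFA much, however many pairs there are.

## 2 Preliminaries

Throughout, $\Sigma=\{0,1\}$, logarithms are binary, and $[r]=\{1,\dots,r\}$. We identify $\Sigma^d$ with the vector space $\mathbb F_2^d$ and write $\langle\cdot,\cdot\rangle$ for its standard inner product.

An NFA may have several initial states. For a state $q$, the set of words accepted from $q$ is $L_q$. A DFA may have missing transitions, except that the *minimal DFA* is taken to be complete.

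**Residual Finite-State Automata** We recall the notions of [Denis et al., 2002].

**Definition 1 (Residuals and Primes)** The *residuals* of $L\subseteq\Sigma^*$ are the languages $u^{-1}L=\{v\mid uv\in L\}$ with $u\in\Sigma^*$. A residual is *prime* if it is not the union of the residuals strictly contained in it.

An RFSA is an NFA in which every $L_q$ is a residual of the accepted language. For regular $L$, the minimal DFA has one state per residual, and the *canonical RFSA* has one state per prime residual. We denote these two numbers by $n(L)$ and $k(L)$.

**Learning with Queries** A *membership query* asks whether a word is in the target $L$. An *equivalence query* submits a hypothesis $\mathcal H$. The oracle answers *yes* if $L(\mathcal H)=L$. Otherwise it returns a *counterexample* from the symmetric difference $L(\mathcal H)\triangle L$. A learner *succeeds* when it receives *yes*. Learners may be randomized. The *least* word of a set is its first word in the order by length and then lexicographically.

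A learner has *polynomially many queries* if, at every moment, the number of queries asked so far is bounded by a fixed polynomial in $n(L)$ and the length $m$ of the longest counterexample received so far. *Polynomial time* is defined likewise. Both L\* and NL\* succeed on every regular language with polynomially many queries, and their hypotheses have at most $n(L)$ states [Angluin, 1987; Bollig et al., 2009]. A shortest counterexample to a hypothesis of L\* has length less than $2n(L)$.

## 3 Learning with Small NFA Hypotheses

We construct a random target with a small canonical RFSA. On any given word, it almost certainly agrees with a fixed language for which no small NFA exists. The probability of disagreement will be smaller than any inverse polynomial in the size of the target's minimal DFA.

**From Unions of DFA to RFSA** We first give each state of a union of DFA its own access word. All access words begin with a password $\pi$, which the learner will be unable to guess.

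**Lemma 1** *Let $B\subseteq\Sigma^M$ be the union of the languages of some disjoint DFA whose states, all reachable, are $q_1,\dots,q_g$. For $\pi\in\Sigma^M$, let*
$$B^\pi=0B\ \cup\ \bigcup_{i=1}^g 1\pi\,0^{i-1}1\,L_{q_i}.$$
*Then $B^\pi$ is finite, and*
$$k(B^\pi)\le 2g+M+1,\qquad n(B)\le n(B^\pi)\le n(B)+2g+M+1 .$$
*Every word in $B^\pi\triangle\, 0B$ starts with $1\pi$ and has length at least $M+2$.*

**Proof:** Each $L_{q_i}$ is contained in a residual of $B$ and is therefore finite. The last claim holds by definition. A residual $u^{-1}B^\pi$ is of one of four kinds.

1. If $u=0v$, it is $v^{-1}B$, which is a union of languages $L_{q_i}$.
2. If $u=1\pi0^{i-1}1v$, it is $v^{-1}L_{q_i}$. By determinism, this is empty or some $L_{q_j}$.
3. The word $u$ is one of the $M+g+1$ prefixes of $1\pi0^{g-1}$.
4. In all other cases, the residual is empty.

Since the empty set is a residual of $B$, the bounds on $n(B^\pi)$ follow. Each $L_{q_i}$ is itself a residual of $B^\pi$, by case 2 with $v$ empty. Hence a prime residual of the first kind equals some $L_{q_i}$. This gives the bound on $k(B^\pi)$. ∎

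**The Target Languages** Fix a power of two $C\ge8$, an integer $b\ge\max(7,\log C)$, and an integer $T\ge2$. Put
$$r=2^b,\qquad e=r/C,\qquad d=rb=e\cdot Cb,\qquad M=2dT,\qquad K=2^{d-7eb}=2^{(1-7/C)d}.$$
In asymptotic statements, $C$ is fixed and $b$ grows.

We read a vector $z\in\mathbb F_2^d$ in two ways. First, it consists of $r$ *blocks* $z[1],\dots,z[r]$ of $b$ bits each. Second, it consists of $e$ elements $c_0,\dots,c_{e-1}$ of the field with $2^{Cb}$ elements, written in a fixed basis over $\mathbb F_2$. Fix distinct field elements $\alpha_1,\dots,\alpha_r$ and let
$$h_j(z)=\sum_{i<e}c_i\alpha_j^{\,i}\qquad(j\in[r]).$$
This is the Reed–Solomon encoding of $z$. Each $h_j$ is $\mathbb F_2$-linear, and any $e$ of the values $h_j(z)$ determine $z$.

**Definition 2 (Link)** Vectors $z,z'\in\mathbb F_2^d$ are *linked* if, for every $j\in[r]$,
$$h_j(z)=0\ \Rightarrow\ z'[j]=0\qquad\text{and}\qquad h_j(z')=0\ \Rightarrow\ z[j]=0 .$$

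If one of two linked vectors is zero, then so is the other.

**Definition 3 (Chain)** Write $w\in\Sigma^M$ as $x_1y_1\cdots x_Ty_T$ with $x_t,y_t\in\mathbb F_2^d$, and let $z_t=x_t+y_t$. The word $w$ is a *chain* if $z_t$ and $z_{t+1}$ are linked for all $t<T$. It is *diagonal* if all $z_t$ are zero. A chain that is not diagonal is *proper*.

In a proper chain, *every* $z_t$ is non-zero. Let $F$ be the set of words in $\Sigma^M$ that are not proper chains. For a secret $s=(s_1,\dots,s_T)\in(\mathbb F_2^d)^T$, let
$$B_s=\{w\in\Sigma^M\mid w\text{ is not a chain, or }\langle s_t,z_t\rangle=0\text{ for all }t\}.$$
Our targets are the languages $L_{s,\pi}=B_s^\pi$, formed with the DFA described in the next proof. The fixed *reference language* is $L_0=0F$.

**Lemma 2** *We have $k(L_{s,\pi})\le 27\,T^2d^{\,C+2}$. If $T\le2^{d/2}$, then $n(L_{s,\pi})\le T\cdot2^{d+o(d)}$.*

**Proof:** A word of length $M$ is not a chain iff there are adjacent indices $t,t'$ and a coordinate $i\in[d]$, lying in block $j$ say, such that $h_j(z_t)=0$ and coordinate $i$ of $z_{t'}$ is $1$. There are $2(T-1)d$ choices of $(t,t',i)$. Each gives a system of $Cb+1$ linear equations over $\mathbb F_2$ in the letters of the word. A DFA checks this system by storing its position and the partial sums. It needs at most $(M+1)2^{Cb+1}\le2(M+1)d^C$ states.

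One further DFA, with at most $2(M+1)$ states, checks the equations $\langle s_t,z_t\rangle=0$ one after the other. After removing unreachable states, and using $M+1\le3dT$, we have
$$g\le(M+1)\cdot4Td^{\,C+1}\le12\,T^2d^{\,C+2}$$
states in total. Lemma 1 gives the first claim.

A single DFA for $B_s$ stores its position and a register of $d$ bits in which it adds up $x_t$ and $y_t$. To test the link with the previous pair, it needs only the two sets $\{j\mid h_j(z_{t-1})=0\}$ and $\{j\mid z_{t-1}[j]\ne0\}$. Two more bits record whether a link has failed and whether a secret test has failed. Thus
$$n(B_s)\le4(M+1)2^{d+2r}+1 .$$
Since $r=d/b=o(d)$, Lemma 1 gives the second claim. ∎

From now on, $s$ and $\pi$ are independent and uniformly random.

**Lemma 3** *For every word $w$, we have $\Pr[w\in L_{s,\pi}\triangle L_0]\le2^{-T}$. Neither language contains a word of length at most $M$.*

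**Proof:** Diagonal words and non-chains belong to both $F$ and $B_s$. A proper chain is not in $F$. All its $z_t$ are non-zero, so it is in $B_s$ with probability exactly $2^{-T}$. This settles words starting with $0$. A word starting with $1$ is not in $L_0$, and it has the prefix $1\pi$ with probability at most $2^{-M}\le2^{-T}$. The second claim is immediate. ∎

**Remark 1** For a query bound that is superpolynomial in $n$, we need $T$ to be much larger than $d$. This rules out the simpler link $z_t=z_{t+1}$. With that link, a small automaton could check one coordinate in each of $d$ pairs and conclude that a chain is diagonal. With our link, little of what has been checked in one pair carries over to the next. We now make this precise.

**Small NFA Accept Proper Chains** Fix an NFA $\mathcal A$ with at most $K$ states that accepts every diagonal word. For each $X=(X_1,\dots,X_T)\in(\mathbb F_2^d)^T$, fix an accepting run on $X_1X_1\cdots X_TX_T$. Let $q_t(X)$ be its state between the two copies of $X_t$.

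We want to switch runs at each of these $T$ places. To keep the resulting differences linked, we attach to $X$ a plan that says which $h_j$ will vanish on each difference.

**Definition 4 (Marking, View)** A *marking* is a sequence $J=(J_1,\dots,J_T)$ of subsets of $[r]$, each with fewer than $e$ elements. We put $J_0=J_{T+1}=\emptyset$. A pair $(X,J)$ is a *marked word*. Its *view at* $t\in[T]$ is
$$\Bigl(q_t(X),\ J_{t-1},\ J_t,\ J_{t+1},\ \bigl(h_j(X_t)\bigr)_{j\in J_t},\ \bigl(X_t[j]\bigr)_{j\in J_{t-1}\cup J_{t+1}}\Bigr).$$

**Definition 5 (Partner, Stable Set)** A marked word $(X',J')$ is a *$t$-partner* of $(X,J)$ if the two have the same view at $t$ and $h_j(X'_t)\ne h_j(X_t)$ for all $j\in[r]\setminus J_t$. A set of marked words is *stable* if each member has, for every $t\in[T]$, a $t$-partner in the set.

**Lemma 4** *If there is a non-empty stable set, then $\mathcal A$ accepts a proper chain.*

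**Proof:** Take any member $(X^0,J^0)$. For $t=1,\dots,T$, let $(X^t,J^t)$ be a $t$-partner of $(X^{t-1},J^{t-1})$ in the set. Put $x_t=X^{t-1}_t$ and $y_t=X^t_t$, and let $w=x_1y_1\cdots x_Ty_T$.

The run of $X^0$ reads $x_1$ and reaches $q_1(X^0)=q_1(X^1)$. For $1\le t<T$, the run of $X^t$ reads $X^t_tX^t_{t+1}=y_tx_{t+1}$ on its way from $q_t(X^t)$ to $q_{t+1}(X^t)=q_{t+1}(X^{t+1})$. The run of $X^T$ reads $y_T$ from $q_T(X^T)$ to a final state. Hence $\mathcal A$ accepts $w$.

Let $z_t=x_t+y_t$ and $I_t=J^{t-1}_t=J^t_t$, and put $I_0=I_{T+1}=\emptyset$. By the definition of a $t$-partner and linearity,
$$h_j(z_t)=0\iff j\in I_t .$$
In particular, $z_t\ne0$, because $|I_t|<r$. Equality of the views at $t$ also gives $z_t[j]=0$ for all $j\in J^{t-1}_{t-1}\cup J^t_{t+1}$, and this set is $I_{t-1}\cup I_{t+1}$. So whenever $h_j$ vanishes on a neighbour of $z_t$, block $j$ of $z_t$ is zero. Thus $w$ is a proper chain. ∎

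**Lemma 5** *There is a non-empty stable set.*

**Proof:** Suppose not. Start with the set of all marked words. As long as the current set is non-empty, some member has no $t$-partner in it for some $t$. Choose such a member and such a $t$, delete the member, and say that it is *deleted at* $t$. In the end, every marked word has been deleted at exactly one index.

Suppose some marked word with view $V$ at $t$ is deleted at $t$. Let $x^*(t,V)$ be the component $X_t$ of the first such marked word. We claim:

> (∗) If $(X,J)$ is deleted at $t$ and has view $V$ at $t$, then $h_j(X_t)=h_j(x^*(t,V))$ for some $j\notin J_t$.

If $(X,J)$ is itself the first such marked word, any $j\notin J_t$ will do. Otherwise, it was still present when the first one was deleted, so it is not a $t$-partner of that one. As their views at $t$ agree, (∗) follows.

Now fix $X$ and run the following process, starting with the marking whose sets are all empty. Find the index $t$ at which the current pair $(X,J)$ was deleted, and add to $J_t$ the least $j$ provided by (∗). Repeat this until some $J_t$ has $e$ elements. Every step adds a new element, so this happens eventually. We then say that $X$ *ends at* $t$.

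Suppose $X$ ends at $t$. Its *record* lists, in order, the steps that enlarged $J_{t-1}$, $J_t$, or $J_{t+1}$. For each such step, it gives which of the three sets was enlarged, the added element $j$, and the block $X_t[j]$. There are at most $3e$ such steps and $3r2^b=3r^2$ possible entries. Since $b\ge7$, the number of possible records is at most
$$(3r^2+1)^{3e}\le2^{6e(b+1)}<2^{7eb}.$$

We claim that $t$, the state $q_t(X)$, and the record determine $X_t$. To see this, we follow the view of $(X,J)$ at $t$ through the process. Initially, it is determined by $q_t(X)$.

- A step that is not in the record does not change it.
- A step that adds $j$ to $J_{t-1}$ or $J_{t+1}$ contributes $j$ and $X_t[j]$. Both are in the record.
- A step that adds $j$ to $J_t$ contributes $j$ and $h_j(X_t)$. The former is in the record. By (∗), the latter equals $h_j(x^*(t,V))$, where $V$ is the view before the step, which we already know.

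After the last step, we know $e$ of the values $h_j(X_t)$, and hence $X_t$.

Therefore, for each $t$, the set $E_t=\{X_t\mid X\text{ ends at }t\}$ has fewer than $K\cdot2^{7eb}=2^d$ elements. Choose $X$ with $X_t\notin E_t$ for every $t$. This $X$ ends at no index, a contradiction. ∎

By Lemmas 4 and 5, no NFA with at most $K$ states agrees with $F$ on $\Sigma^M$. Note that $K$ does not depend on $T$.

**The Lower Bound** Let $\mathcal H$ be an NFA with at most $K$ states. It cannot agree with $L_0$ on all words of length $M+1$. Otherwise, taking as initial states those reached on the letter $0$ would give an NFA that agrees with $F$ on $\Sigma^M$. So the least word $c(\mathcal H)$ of $L(\mathcal H)\triangle L_0$ exists and has length at most $M+1$.

We define the oracle for $L_{s,\pi}$ as follows. Given a wrong hypothesis $\mathcal H$, it returns $c(\mathcal H)$ if $\mathcal H$ has at most $K$ states and $c(\mathcal H)$ is a counterexample. Otherwise it returns the least counterexample.

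This oracle always returns a shortest counterexample. Indeed, a word shorter than $c(\mathcal H)$ has length at most $M$, so $\mathcal H$, $L_0$, and $L_{s,\pi}$ all agree on it.

Call a run *$q$-stalled* if the following holds: among its first $q$ queries, every equivalence query that precedes all hypotheses with more than $K$ states is answered by a counterexample of length at most $M+1$.

**Lemma 6** *For every learner with NFA hypotheses and every $q$, the run on $L_{s,\pi}$ is $q$-stalled with probability at least $1-q2^{-T}$. The probability is over $s$, $\pi$, and the learner's coins.*

**Proof:** Fix the coins. In the *reference run*, answer membership queries according to $L_0$ and answer each hypothesis $\mathcal H$ by $c(\mathcal H)$. Stop after $q$ queries or at the first hypothesis with more than $K$ states.

This run does not depend on $s$ or $\pi$. It involves at most $q$ words, as membership queries or as counterexamples. By Lemma 3, with probability at least $1-q2^{-T}$, the languages $L_{s,\pi}$ and $L_0$ agree on all of them. In that case, by induction on the number of queries, the real run receives the same answers up to the stopping point. It is then $q$-stalled. ∎

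We can now state the main result.

**Theorem 1** *Let $0<\varepsilon<1$. There is a constant $c$ with the following property. Take any learner whose hypotheses are NFA, and either of the two settings*

1. *$\bar k=(\log n)^c$ and $q=n^{\log n}$;*
2. *$\bar k=n^{\varepsilon}$ and $q=2^{n^{\varepsilon/6}}$.*

*Then there are finite languages $L\subseteq\{0,1\}^*$ with arbitrarily large $n=n(L)$ and with $k(L)\le\bar k$, each with an oracle that returns shortest counterexamples, such that the following holds with probability at least $9/10$. As long as the learner has asked at most $q$ queries and has submitted no NFA with more than $n^{1-\varepsilon}$ states, each of its equivalence queries is answered by a counterexample, of length at most $\bar k$.*

**Proof:** Choose a power of two $C\ge14/\varepsilon$, so that $K\ge2^{(1-\varepsilon/2)d}$. Let $T=5d^2$ in the first setting and $T=\lceil2^{\varepsilon d/4}\rceil$ in the second. Let $b$ be large, so that $5d^2\le T\le2^{d/2}$ in both settings. Put $q_0=\lfloor2^T/d\rfloor$.

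We first bound $n$ from below by applying Lemma 6 to L\*. On a target with $n\le K$, L\* succeeds within $2^{O(d)}\le q_0$ queries and uses no hypothesis with more than $K$ states. Such a run is not $q_0$-stalled. Hence $n(L_{s,\pi})\le K$ has probability at most $1/d$.

Next, apply Lemma 6 to the given learner. By Markov's inequality, for all but a fraction $10/d$ of the pairs $(s,\pi)$, its run is $q_0$-stalled with probability at least $9/10$. Since $d>11$, some target $L=L_{s,\pi}$ has this property and also satisfies $n=n(L)>K$.

It remains to compare the parameters. In both settings, Lemma 2 gives
$$2^{(1-\varepsilon/2)d}<n\le2^{(1+\varepsilon/4+o(1))d}.$$
As $(1-\varepsilon)(1+\varepsilon/4)<1-\varepsilon/2$, we have $n^{1-\varepsilon}\le K$ for large $b$. Both $k(L)$ and $M+1$ are at most $27T^2d^{\,C+2}$.

In the first setting, this bound is $675\,d^{\,C+6}\le(\log n)^{C+7}$, so we take $c=C+7$. Moreover, $n^{\log n}\le2^{4d^2}\le q_0$.

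In the second setting, the bound is $2^{(\varepsilon/2+o(1))d}\le n^\varepsilon$, because $1-\varepsilon/2>1/2$. Moreover, $n^{\varepsilon/6}\le2^{(5\varepsilon/24+o(1))d}=o(T)$, so again $q\le q_0$.

In both settings, a $q_0$-stalled run therefore has the stated property. ∎

**NL\* on these Targets** Consider a learner with NFA hypotheses that always succeeds with polynomially many queries. In the first setting of Theorem 1, the counterexamples are short, so its query budget stays below $q$. It must therefore submit an NFA with more than $n^{1-\varepsilon}$ states. In particular, the hypotheses of NL\* grow to more than $n^{1-\varepsilon}$ states on these targets before the algorithm returns an automaton with at most $(\log n)^c$ states. No change to the table or to the treatment of counterexamples can prevent this on all targets.

**Remark 2** The oracle's choice among shortest counterexamples is necessary for Theorem 1. Suppose that it always returns the least counterexample and that a bound $k$ on $k(L)$ is known. A variant of the halving algorithm [Littlestone, 1988] then works with $k$-state hypotheses.

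Take the languages of $k$-state NFA that are consistent with all answers so far. Go through the words in order, and at each word keep only those languages that give the majority answer, breaking ties arbitrarily. Submit the language that remains. If the least counterexample is $w$, then the target is among the languages discarded at $w$, and these are at most half of the candidates. So $O(k^2)$ equivalence queries suffice. This learner is not time-efficient. The next section gives evidence that no efficient learner can replace it.

## 4 Other Representations

We now let hypotheses be arbitrary bit strings, interpreted by a fixed polynomial-time algorithm that decides whether a given hypothesis accepts a given word. This includes alternating and two-way automata. The parameters of Section 3 are no longer in force.

**Assumption (Local Generators)** There are constants $a\ge2$ and $\tau>0$, and maps $G:\Sigma^\kappa\to\Sigma^{\lfloor\kappa^{1+\tau}\rfloor}$ for all $\kappa$, with two properties. Each output bit depends on at most $a$ input bits. No family of polynomial-size circuits distinguishes the output on a uniform seed from a uniform string with non-negligible advantage.

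This is a standard assumption in cryptography; see [Applebaum and Kachlon, 2019].

The proof below combines known devices. An automaton reads many copies of its input [Pitt and Warmuth, 1990], and a union of DFA accepts all inconsistent copies [Angluin and Kharitonov, 1995]. Daniely and Vardi [2021] used local generators against the learning of automata from examples. Pseudorandomness was used against NFA minimization by Gramlich and Schnitger [2007], and against learning from few examples by Servedio [2000].

**Theorem 2** *Assume that local generators exist, and let $0<\varepsilon<1$. Consider a polynomial-time learner that succeeds with probability at least $2/3$ on every regular language over $\{0,1\}$ when given least counterexamples. Then there are $\gamma>0$ and finite languages $L$, with arbitrarily large $n=n(L)$ and with $k(L)\le n^\varepsilon$, on which the following happens with probability at least $1/2$. The learner asks at least $\gamma n/\log n$ equivalence queries and submits a hypothesis of at least $\gamma n$ bits.*

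**Proof:** Let the running time be $O((n+m)^p)$ for an integer $p\ge1$. Fix an integer $\rho$ with $\rho\tau\varepsilon>1+\tau$. For large $\kappa$, put
$$\beta=\lfloor\tau\log\kappa\rfloor,\quad d=\rho\beta,\quad N=2^d,\quad R=a^\rho,\quad \ell=2(p+2)d,\quad M=Rd+\ell .$$
Then $N=\Theta(\kappa^{\rho\tau})$ and $M=\Theta(\log N)$. For a table $\Phi:\Sigma^d\to\Sigma^\ell$, let
$$B_\Phi=\Sigma^M\setminus\{x^R\,\Phi(x)\mid x\in\Sigma^d\},$$
where $x^R$ denotes $R$ copies of $x$.

The words $x\in\Sigma^d$ have distinct residuals, since $R\ge2$. Every residual of $B_\Phi$ is empty, is some $\Sigma^i$, or belongs to a prefix of an excluded word. Thus $N\le n(B_\Phi)\le N(M+1)+M+2$.

*The targets.* Cut $2^\beta$ strings $G_u(\sigma)\in\Sigma^\kappa$, indexed by $u\in\Sigma^\beta$, from disjoint parts of $G(\sigma)$. For $x=u_1\cdots u_\rho$, let $\Phi_\sigma(x)$ be the first $\ell$ bits of
$$G_{u_1}(G_{u_2}(\cdots G_{u_\rho}(\sigma)\cdots)).$$
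This is the tree construction of [Goldreich et al., 1986]. The tree has polynomially many nodes. Replacing the applications of $G$ by random strings one at a time, starting at the seed, shows that the entire table $\Phi_\sigma$ is indistinguishable from a uniform table.

Unfold bit $j$ of $\Phi_\sigma(x)$ into an $a$-ary formula of depth $\rho$, adding dummy arguments where necessary. Each inner node is an output position of some $G_{u_i}$ and carries a Boolean function of $a$ arguments. Each leaf is a bit of $\sigma$. While reading one copy of $x$, a DFA with $G$ and $\sigma$ built in can follow one branch of this formula. It stores a position in $[\kappa]$ and the part of the current $u_i$ read so far. After $R$ copies, it has collected all functions and leaf values, which is a constant amount of information. It then knows bit $j$ of $\Phi_\sigma(x)$, and it accepts if the word has length $M$ and letter $Rd+j$ differs from that bit. This takes $O(M\kappa2^\beta)$ states.

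Take these $\ell$ automata. For each $i\le(R-1)d$, add a DFA with $O(M)$ states that accepts the words of length $M$ whose letters $i$ and $i+d$ differ. The union is $B_{\Phi_\sigma}$, and the total number of states is $O(\kappa^{1+\tau}\log^2\kappa)$. By Lemma 1 and the choice of $\rho$, the target $L=B_{\Phi_\sigma}^\pi$ satisfies
$$N\le n(L)=O(N\log N),\qquad k(L)\le N^\varepsilon\le n(L)^\varepsilon .$$

*The reference run.* Given any table $\Phi$, run the learner for at most $\theta=N^{p+1}$ steps. Answer membership queries according to $0B_\Phi$. Answer a hypothesis by the least word of length at most $M+1$ on which it differs from $0B_\Phi$. If there is no such word, the run stops and is called *complete*.

Since $2^M$ is polynomial in $\kappa$, this run can be simulated in polynomial time from the table. Call it *cheap* if it is complete and at least one of the following holds:

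- its last hypothesis has at most $N\ell/2$ bits;
- it contains at most $E=\lfloor N\ell/(4(M+2))\rfloor$ counterexamples.

Fix the learner's coins. The last hypothesis of a complete run determines $\Phi$. So at most $2^{N\ell/2+1}$ tables give a cheap run of the first kind.

A complete run is also determined by two things: its list of counterexamples, and the times at which a word $0x^R\Phi(x)$ is asked as a membership query for the first time. These times determine all membership answers, and there are at most $N$ of them. As $\log(\theta+1)\le\ell/2$, at most
$$2^{(M+2)E}(\theta+1)^N\le2^{3N\ell/4}$$
tables give a cheap run of the second kind.

There are $2^{N\ell}$ tables, so a uniform table gives a cheap run with probability $o(1)$. By indistinguishability, the same holds for $\Phi_\sigma$ with uniform $\sigma$.

*The real run.* Let $\pi$ be uniform and independent of everything else. With probability at least $1-\theta2^{-M}=1-o(1)$, no membership query of the reference run starts with $1\pi$. In that case, by the last claim of Lemma 1, the real run on $L$ with least counterexamples agrees with the reference run until the latter stops.

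A successful real run contains a first hypothesis that is correct on all words of length at most $M+1$. All earlier counterexamples have length at most $M+1$, so for large $\kappa$ this hypothesis is submitted within $\theta$ steps. Hence, with probability at least $2/3-o(1)$, the real run begins with a reference run that is complete and not cheap.

Fix $\sigma$ and $\pi$ for which this has probability at least $1/2$. Such a run contains more than $E=\Omega(N)=\Omega(n/\log n)$ counterexamples and a hypothesis of more than $N\ell/2=\Omega(n)$ bits. ∎

## 5 Future Work

Theorem 1 leaves a gap between $n^{1-\varepsilon}$ and the $n$ states that suffice for NL\*. It would be interesting to know whether hypotheses with $n/(\log n)^{O(1)}$ states are necessary on targets with exponentially succinct RFSA.

Our targets also hide their prime residuals behind a password, which languages from verification need not do. A natural next step is to find conditions on such languages under which NL\* keeps all its hypotheses small.
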